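\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\St}{\widetilde{\mathcal{S}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}

\title{Polynomial-Time Tensor Methods for Mixtures of\\ Generalized Linear Models without Rank Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the weight vectors in a mixture of $r$ generalized linear models (GLM) with Gaussian input in $\R^d$. The third order tensor method needs these vectors to be linearly independent. If they are only $\Delta$-separated, the best known running time for mixtures of linear classifiers is $d^{O(\log r/\Delta^2)}$, and statistical query algorithms need super-polynomial resources in the worst case. We show that an inverse-polynomial random perturbation of the mixing probabilities alone removes this barrier. For arbitrary $\Delta$-separated linear classifiers, our method recovers the weight vectors to error $\epsilon$ in polynomial time from $\tilde O(d^{3/2}/\epsilon^2)\poly(r,1/\Delta)$ samples. The general result covers unknown activations, including the logistic one. Without any separation, the method still learns the regression function. The proof combines spectral averaging with an error-correcting representation of high order moment tensors.
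\end{abstract}

\section{Introduction}

In a mixture of GLMs, a hidden variable selects one of $r$ weight vectors $u_1,\dots,u_r\in\R^d$, and the mean response is an activation function of the selected linear predictor. Sedghi, Janzamin and Anandkumar~\cite{SJA} recover the $u_j$ up to scaling by decomposing the cross-moment of the response with the third order score function of the input. For Gaussian input they state the sample bound $\tilde O(d^3r^4/(\epsilon^2s_{\min}^2(U)))$, where $U=[u_1|\cdots|u_r]$. This bound is infinite when $r>d$, or when three weight vectors lie in a plane through the origin.

Moments of order about $2t$ can replace independence of the $u_j$ by independence of their $t$-th tensor powers, at cost $d^{O(t)}$. For directions with pairwise separation $\Delta$, it suffices to take $t=O(\log r/\Delta^2)$. This is the complexity obtained by Chen, De and Vijayaraghavan~\cite{CDV} for linear classifiers. Diakonikolas, Kane and Sun~\cite{DKS} proved a qualitatively matching statistical query (SQ) lower bound.

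High order moments can be handled in polynomial time when their rank-one terms have positive coefficients~\cite{LL,DK25,DDWZ,CQW}. Mixtures of classifiers lack this property. Without biases their even moments vanish, and with biases the coefficients have both signs. The components can therefore cancel, as they do in the lower bound. We show that harmful cancellation occurs only for exceptional mixing probabilities, whatever the weight vectors are.

\subsection{Summary of Result}

Let $v_j=u_j/\|u_j\|$, and let $s_t$ be the $r$-th singular value of $[v_1^{\otimes t}|\cdots|v_r^{\otimes t}]$. Let $\rho_t$, defined in~\eqref{eq:rho}, measure the non-degeneracy of the expected derivatives of the activation.

\begin{theorem}[Informal Result]
Fix any $t\ge1$ and any weight vectors, biases and activation. For all but a $\delta$ fraction of the mixing probabilities in the simplex, every $v_j$ can be recovered up to sign and error $\epsilon$ from
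\[
n=\tilde O\big(d^{3/2}/\epsilon^2\big)\cdot\poly(r,t,1/s_t,1/\rho_t,1/\delta)
\]
samples, in time polynomial in $n$. The degrees of the polynomials are absolute constants. For $t=1$, the result holds for all mixing probabilities, with a polynomial dependence on the inverse of the smallest one.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. Its main feature is that the order $t$ enters polynomially. The table lists consequences. In the last three rows, the biases are bounded and the mixing probabilities are random, or are a small random perturbation of arbitrary ones.

\begin{center}\small
\begin{tabular}{lll}
\hline
Setting & Earlier bound & This paper\\
\hline
Full rank, samples as a function of $d,\epsilon$ & $\tilde O(d^3/\epsilon^2)$ \cite{SJA} & $\tilde O(d^{3/2}/\epsilon^2)$\\
$\Delta$-separated linear classifiers & $d^{O(\log r/\Delta^2)}$ \cite{CDV} & $\poly(d,r,1/\Delta,1/\epsilon)$\\
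$\Delta$-separated logistic, $\|u_j\|=\Theta(1)$ & & $\poly(d,r,1/\epsilon)\,e^{O(\sqrt{\log r}/\Delta)}$\\
Either model, density, no separation & & $\poly(d,r,1/\epsilon)$\\
\hline
\end{tabular}
\end{center}

We have not optimized the exponents of $r$ and $1/s_t$, and at $t=1$ they exceed those stated in~\cite{SJA}. Our input is Gaussian or has an additive Gaussian part (Section~\ref{sec:general}), whereas the moment identities of~\cite{SJA} hold for more general densities.

\subsection{Overview of Techniques}

Following~\cite{LL,DK25}, we construct, for $i=1,\dots,t$, a subspace of dimension at most $r$ which nearly contains every $v_j^{\otimes i}$. Three ingredients make this possible without positivity.

\paragraph{Split score functions:} We split the input into independent Gaussian increments and replace its score function by their iterated sum, a discrete It\^o integral. Up to a constant, the cross-moment with the response is unchanged. The new tensor has identity covariance, and we can contract it by dynamic programming.

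\paragraph{Spectral averaging:} Changing one mixing weight is a rank-one perturbation of a moment matrix. An estimate from the theory of random Schr\"odinger operators~\cite{Weg,SW} then shows that no $v_j^{\otimes i}$ has much mass on the small singular directions of that matrix. The estimate is independent of the dimension and of the geometry of the $v_j$.

\paragraph{Squaring the error:} We can observe the moment matrix only through subspaces learned earlier. Used directly, these may amplify the error by a polynomial factor at each order. We instead observe it through a larger space, which restores each discarded direction at the position where it was discarded. This space still has polynomial dimension, and its error is the square of the current error. As a result, the squared losses at different orders simply add.

\section{Problem Formulation}

\paragraph{Notations:} We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$. All projectors are orthogonal. The orthonormal Hermite polynomials for $\zeta\sim\Nc(0,1)$ are $H_m$, and $\varphi$ is the density of $\zeta$. Running times count real arithmetic operations, and we treat singular value and eigenvalue decompositions as exact polynomial-time primitives.

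\paragraph{Tensor trains:} A tensor $A$ of order $m$ is a \emph{train of width $r$}~\cite{Ose} if, as a multilinear form, $A(x_1,\dots,x_m)=A_1(x_1)\cdots A_m(x_m)$. Here each $A_k$ is a linear map into matrices of size at most $r\times r$, the first factor being a row and the last a column. The inner product of two trains is computed in $\poly(m,r,d)$ operations by contracting from left to right.

\subsection{Learning Problem}

The input is $x\sim\Nc(0,I_d)$. A hidden variable $h\in[r]$, independent of $x$, equals $j$ with probability $w_j$, and
\[
\E[y\mid x,h=j]=g(\ip{u_j,x}+b_j)=:g_j(\ip{v_j,x}).
\]
We assume $\E[y^2\mid x,h]\le1$, as is the case for labels $y\in\{-1,1\}$. The proofs use only the consequences
\begin{equation}\label{eq:model}
f(x):=\E[y\mid x]=\sum_{j\in[r]}w_jg_j(\ip{v_j,x}),\quad \sum_j|w_j|\le1,\quad \E g_j(\zeta)^2\le1,\quad \E[y^2\mid x]\le1 .
\end{equation}
In particular, the $g_j$ may be unknown and unrelated, and the $w_j$ may be negative. Put $w_{\min}=\min_j|w_j|$.

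Let $c_{j,m}=\E[g_j(\zeta)H_m(\zeta)]$. For smooth $g$, Stein's identity gives $c_{j,m}=\|u_j\|^m\,\E[g^{(m)}(\ip{u_j,x}+b_j)]/\sqrt{m!}$. Define
\begin{equation}\label{eq:rho}
\rho_t=\min_{j\in[r]}\ \min_{2\le m\le2t+1}\Big(\sum_{m\le k\le 3m/2}c_{j,k}^2\Big)^{1/2}.
\end{equation}
Thus individual coefficients may vanish, and their signs are unrestricted. Since $\rho_1\ge\min_j|c_{j,3}|$, the hypotheses of~\cite{SJA}, namely full column rank and nonzero expected third derivatives, imply $s_1,\rho_1>0$. The learner is given $r$, $t$ and positive lower bounds $\rho\le\rho_t$ and, for parameter recovery, $s\le s_t$.

\begin{definition}
Let $\kappa\ge1$. The random vector $w$ is \emph{$\kappa$-smooth} if $w=\omega/\Omega$, where $\omega_1,\dots,\omega_r$ are independent with densities at most $\kappa$, and $\Omega\ge\sum_j|\omega_j|$ is a random variable with $\E\Omega\le r$.
\end{definition}

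The vector $w$ is drawn once, after the $v_j$ and $g_j$ are fixed. The uniform law on the simplex is $1$-smooth: take exponential $\omega_j$ and $\Omega=\sum_j\omega_j$. For any probability vector $w^0$ and $\gamma\in(0,1]$, taking $\omega_j=w_j^0/2+\mathrm{Unif}[0,\gamma/(2r)]$ gives a $(2r/\gamma)$-smooth probability vector with $\|w-w^0\|_1\le2\gamma$.

\section{Learning under Gaussian Input}

We first define the moments for one component, and then give the algorithm for mixtures.

\subsection{Toy Example: single GLM}

Set $L=(3t+1)^2$. For each sample, draw independent $z_1,\dots,z_L\sim\Nc(0,I_d)$ with average $\bar z$, and put $x_l=x/\sqrt L+z_l-\bar z$. A covariance calculation shows that the $x_l$ are independent standard Gaussians, and $x=L^{-1/2}\sum_lx_l$. For $0\le m\le 3t+1$, define the \emph{split score function} and a normalizing constant by
\[
\St_m=\binom Lm^{-1/2}\sum_{l_1<\dots<l_m}x_{l_1}\otimes\cdots\otimes x_{l_m},
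\qquad \lambda_m^2=\prod_{k=0}^{m-1}\Big(1-\frac kL\Big)\in\Big[\frac12,1\Big],\quad\lambda_m>0.
\]

\begin{lemma}[Moment form for split score functions]\label{lem:moment}
For a unit vector $v$, a function $G$ with $\E G(\zeta)^2<\infty$, and tensors $A_m$ of order $m$,
\begin{gather}
\E[G(\ip{v,x})\St_m]=\lambda_m\E[G(\zeta)H_m(\zeta)]\,v^{\otimes m},\qquad
\E[\ip{v^{\otimes m},\St_m}\mid x]=\lambda_mH_m(\ip{v,x}),\label{eq:mean}\\
\E\Big(y\sum_m\ip{A_m,\St_m}\Big)^2\le\E\Big(\sum_m\ip{A_m,\St_m}\Big)^2=\sum_m\|A_m\|^2.\label{eq:var}
\end{gather}
If $A$ is a train of width $r$, then $\ip{A,\St_m}$ can be computed in $O(Lmdr^2)$ operations.
\end{lemma}

See Appendix~\ref{app:moment} for the proof. For a single GLM, $\E[y\St_m]$ is thus a multiple of $v^{\otimes m}$. Its inner product with any unit tensor has an unbiased estimator of variance at most one, whatever the order.

\subsection{Learning GLM mixtures}

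Let $F_i=\bigoplus_{k=0}^i(\R^d)^{\otimes k}$. For $2\le m\le2t+1$, set
\[
a_{j,m}=\bigoplus_{k=0}^{\lfloor m/2\rfloor}\lambda_{m+k}\,c_{j,m+k}\,v_j^{\otimes k}\in F_{\lfloor m/2\rfloor},
\qquad\text{so that}\quad \rho/2\le\|a_{j,m}\|\le1 .
\]
For $i\in[t]$, let $Z_i=y\,[\St_{2i}|\cdots|\St_{3i}]$, where each tensor is flattened with its first $i$ modes as rows. Let $Z_*=y\,[\St_{2t+1}|\cdots|\St_{3t+1}]$, with the first $t+1$ modes as rows. By~\eqref{eq:mean}, their means are
\begin{equation}\label{eq:M}
M_i=\sum_jw_j\,v_j^{\otimes i}\big(v_j^{\otimes i}\otimes a_{j,2i}\big)^\top,\qquad
M_*=\sum_jw_j\,v_j^{\otimes(t+1)}\big(v_j^{\otimes t}\otimes a_{j,2t+1}\big)^\top .
\end{equation}
The next property takes the place of positivity. It says that a tensor nearly orthogonal to the columns of $M_i$ is nearly orthogonal to every component.

\begin{definition}
For $K\ge1$ and $\eta>0$, the model is \emph{$(K,\eta)$-regular} if, for all $i\in[t]$ and all unit $p\in(\R^d)^{\otimes i}$,
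\begin{equation}\label{eq:reg}
\max_j\ip{p,v_j^{\otimes i}}^2\le K\big(\eta+\|M_i^\top p\|^2/\eta\big).
\end{equation}
\end{definition}

\begin{lemma}[No cancellation]\label{lem:reg}
Fix $\eta>0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $w$ is $\kappa$-smooth, then with probability at least $1-3\delta$ the model is $(K,\eta)$-regular with $K=7\kappa r^3t/(\rho\delta^2)$, and $w_{\min}\ge\delta^2/(2\kappa r^2)$.
\item[(b)] If $t=1$, it is $(K,\eta)$-regular with $K=1/(w_{\min}\rho s)$.
\item[(c)] If for each $i\in[t]$ some unit $\alpha_i\in F_i$ satisfies $w_j\ip{\alpha_i,a_{j,2i}}\ge1/\kappa$ for all $j$, it is $(\kappa,\eta)$-regular and $w_{\min}\ge1/\kappa$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:reg}. In each case $K$ is independent of $\eta$.

The algorithm builds subspaces $V_0=\R$ and $V_i\subseteq V_{i-1}\otimes\R^d$, each of dimension at most $r$. Let $P_i$ project onto $V_i$. Then $N_i=P_{i-1}\otimes I_d-P_i$ projects onto the directions discarded at order $i$. Define $W_0=1$ and
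\begin{equation}\label{eq:W}
W_i=P_{i-1}\otimes I_d+\sum_{k=1}^{i-1}N_k\otimes P_{i-k},\qquad R_i=W_i\otimes(W_0\oplus\cdots\oplus W_i).
\end{equation}
Both depend only on $V_0,\dots,V_{i-1}$. The operator $W_i$ has the form of the tangent space projector of the tensor train manifold~\cite{LOV}.

\begin{lemma}[Error squaring]\label{lem:square}
For $i\ge1$, $W_i$ is a projector of rank at most $ir^2d$. If a unit vector $v$ satisfies $\|(I-P_k)v^{\otimes k}\|\le\sqrt\xi$ for all $k<i$, then $\|(I-W_i)v^{\otimes i}\|\le\xi$.
\end{lemma}

\begin{lemma}[Range estimation]\label{lem:range}
Let $Z$ be a random matrix with at most $d_1$ rows and at most $d_2$ columns, where $d_1\le d_2$. Suppose $M=\E Z$ has rank at most $r$, and $\E(p^\top Zq)^2\le1$ for all unit $p,q$. From $O(\sqrt{d_1d_2}\,\eta^{-2}\log(6d_2/\delta))$ independent copies of $Z$, a polynomial-time procedure $\textsc{Range}(Z)$ returns a subspace $V$ of dimension at most $r$. With probability at least $1-\delta$, every unit $p\perp V$ has $\|M^\top p\|\le\eta$.
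\end{lemma}

These lemmas are proved in Appendices~\ref{app:square} and~\ref{app:range}. In Algorithm~\ref{alg:main}, each call to \textsc{Range} uses fresh samples. Its argument is written in orthonormal bases of the ranges of the two projectors, so the full matrices $Z_i,Z_*$ are never formed.

\begin{algorithm}[t]
\caption{Learning a mixture of GLMs from split score functions}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Labeled samples, number of components $r$, order $t$, tolerance $\eta$.
\STATE $V_0=\R$.
\FOR{$i=1$ to $t$}
\STATE $V_i=\textsc{Range}\big((P_{i-1}\otimes I_d)\,Z_i\,R_i\big)$.
\ENDFOR
\STATE $V_*=\textsc{Range}(W_{t+1}Z_*R_t)$.
\STATE Extract $\hat v_1,\dots,\hat v_r$ from $V_*$ by simultaneous diagonalization (Appendix~\ref{app:decomp}).
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery and sample complexity]\label{thm:main}
Let $\epsilon,\delta\in(0,1/2)$ and $\kappa\ge1$ be given. Assume~\eqref{eq:model}, $s_t\ge s>0$, $\rho_t\ge\rho>0$, and one of the following:
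\begin{enumerate}
\item[(a)] $w$ is $\kappa$-smooth;
\item[(b)] $t=1$ and $w_{\min}\ge1/\kappa$;
\item[(c)] the condition of Lemma~\ref{lem:reg}(c) holds, with vectors $\alpha_i$ unknown to the learner.
\end{enumerate}
There is an absolute constant $C$ such that, with $\Lambda=(2rt\kappa/(s\rho\delta))^C$ and $\eta=\epsilon/\Lambda$, Algorithm~\ref{alg:main} uses
\[
n=O\Big(t^3r^3\Lambda^2\,\frac{d^{3/2}}{\epsilon^2}\,\log\frac{drt}{\delta}\Big)
\]
samples and $\poly(n)$ time. With probability at least $1-\delta$, its output satisfies, after reordering,
\[
\min\{\|\hat v_j-v_j\|,\|\hat v_j+v_j\|\}\le\epsilon,\qquad j\in[r].
\]
In case (a), the probability includes the draw of $w$.
\end{theorem}

\paragraph{Proof outline:} Suppose each earlier order lost at most $4K\eta$ of the squared norm of each component. Then the spaces $V_k$ have error $O(\sqrt{tK\eta})$, but $R_i$ has error only $O(tK\eta)$. For $\eta\ll t^{-2}K^{-3}$, this error can be absorbed into the left side of~\eqref{eq:reg}. Hence order $i$ also loses at most $4K\eta$. The full proof is in Appendix~\ref{app:main}.

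\medskip
We now specialize to classification. In a mixture of \emph{linear classifiers}, $g=\sign$, $\|u_j\|=1$ and $|b_j|\le B$. In a \emph{logistic} mixture, $g(z)=\tanh(z/2)$, $1/B\le\|u_j\|\le B$ and $|b_j|\le B$. In both, $y\in\{-1,1\}$ and $B$ is a constant. Appendix~\ref{app:act} proves, respectively,
\begin{equation}\label{eq:rhobounds}
\rho_t\ge\varphi(B)(2t+1)^{-3/4}\qquad\text{and}\qquad\rho_t\ge e^{-O_B(\sqrt t)} .
\end{equation}

\begin{corollary}[Separated mixtures]\label{cor:sep}
Suppose $w$ is $\kappa$-smooth and $\|v_j\pm v_k\|\ge\Delta$ for $j\ne k$, where $\Delta\in(0,1]$. For linear classifiers, all $v_j$ are recovered up to sign and error $\epsilon$, with probability $1-\delta$, from
\[
n=\tilde O(d^{3/2}/\epsilon^2)\poly(r,\kappa,1/\Delta,1/\delta)
\]
samples in $\poly(n)$ time. For logistic mixtures, $n$ has the additional factor $\exp(O_B(\sqrt{\log 2r}/\Delta))$, which is polynomial in $r$ when $\Delta=\Omega(1/\sqrt{\log 2r})$.
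\end{corollary}

\begin{proof}
Take $t=\lceil2\Delta^{-2}\log 2r\rceil$. Then $|\ip{v_j,v_k}|^t\le(1-\Delta^2/2)^t\le1/(2r)$, so $s_t^2\ge1/2$ by Gershgorin's theorem. Apply Theorem~\ref{thm:main}(a) and~\eqref{eq:rhobounds}.
\end{proof}

\paragraph{Remark: Arbitrary mixing probabilities.} Consider separated linear classifiers without biases, and suppose $\ip{e,v_j}\ge\gamma>0$ for some unknown unit vector $e$. All components have the same coefficient $c_{j,2i+1}$, of magnitude $\Omega(i^{-3/4})$ by Appendix~\ref{app:act}. Placing $\pm e$ in the order-one block of $\alpha_i$ gives case (c) with $\kappa=O(t/(\gamma w_{\min}))$. So for directions in a half-space, recovery takes time polynomial in $d,r,1/\Delta,1/\gamma,1/w_{\min},1/\epsilon,1/\delta$, with no randomness in the model.

\subsection{Learning without Separation}

\begin{theorem}[Recovery of the regression function]\label{thm:pred}
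Assume~\eqref{eq:model}, $\rho_t\ge\rho>0$, and that $w$ is $\kappa$-smooth. The unit vectors $v_j$ are arbitrary. With $\poly(d,r,t,\kappa,1/\rho,1/\epsilon,1/\delta)$ samples and time, one can construct a function $\hat f$, computable within the same time bound, such that with probability at least $1-\delta$,
\[
\|\hat f-f\|_{L^2}\le\epsilon+\max_j\Big(\sum_{m>t}c_{j,m}^2\Big)^{1/2}.
\]
\end{theorem}

\begin{corollary}\label{cor:pred}
For fixed $B$, the following take $\poly(d,r,\kappa,1/\epsilon,1/\delta)$ samples and time, with success probability $1-\delta$ and arbitrary unit vectors $v_j$:
\begin{enumerate}
\item[(i)] learning the law of $(x,y)$ to total variation distance $\epsilon$, for a mixture of linear classifiers or a logistic mixture with $\kappa$-smooth $w$;
\item[(ii)] learning a network $y=\sum_j\omega_j\max\{0,\ip{v_j,x}+b_j\}$ to $L^2$ error $\epsilon$, where $|b_j|\le B$ and the $\omega_j\in[-1,1]$ are independent with densities at most $\kappa$.
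\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:pred}.

\subsection{Learning Mixtures of Linear Regression}

Suppose that in component $j$ we have $y=\ip{u_j,x}+b_j+\sigma_j\zeta$, with independent noise $\zeta\sim\Nc(0,1)$, $|b_j|\le B\|u_j\|$ and $0\le\sigma_j\le\nu\|u_j\|$. The linear activation has $\rho_t=0$, so we use the response $\sign(y)$. By Mehler's formula, its $m$-th coefficient is $(1+\sigma_j^2/\|u_j\|^2)^{-m/2}$ times that of a linear classifier with bias $b_j/(\|u_j\|^2+\sigma_j^2)^{1/2}$. By~\eqref{eq:pair} below, $\rho_t\ge\varphi(B)(2t+1)^{-3/4}e^{-(t+1)\nu^2}$. Corollary~\ref{cor:sep} therefore holds for the directions $v_j$ with the additional factor $(2r)^{O(\nu^2/\Delta^2)}$. The cost is polynomial whenever $\nu=O(\Delta)$, with unknown intercepts and unequal noise levels.

\section{Learning under Inputs with a Gaussian Part}\label{sec:general}

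Let $x=x^0+\Sigma^{1/2}x'$, where $x'\sim\Nc(0,I_d)$ is independent of $x^0$ and $\Sigma\succ0$ is known. The law of $x^0$ is arbitrary. In place of a known score function, assume that we can sample $x^0$ given $x$. This holds, for example, for a known Gaussian mixture with nonsingular covariances.

For each sample, draw $x^0$ given $x$, independently of $(y,h)$, and solve for $x'$. Then $x'$ is standard Gaussian, and
\[
\E[y\mid x',h=j]=\E_{x^0}\,g\big(\ip{\Sigma^{1/2}u_j,x'}+\ip{u_j,x^0}+b_j\big).
\]
Thus $(x',y)$ satisfies~\eqref{eq:model}, with $v_j$ proportional to $\Sigma^{1/2}u_j$ and an averaged activation $g_j$. Theorems~\ref{thm:main} and~\ref{thm:pred} apply to $(x',y)$, with $s_t$ and $\rho_t$ computed for this model. Multiplying $\hat v_j$ by $\Sigma^{-1/2}$ estimates $u_j$ up to scaling.

\section{Related Works}

\textbf{Mixtures of classifiers:} Sun, Ioannidis and Montanari~\cite{SIM} estimate the span of the weight vectors, and~\cite{SJA} recovers the individual vectors under full rank. For separated linear classifiers without biases, \cite{CDV} gives complexity $\min\{d^{O(\log r/\Delta^2)},(d/\Delta)^{O(r)}\}$ for arbitrary mixing probabilities. For uniform mixtures and $r^{-1/10}\le\Delta<1$, \cite{DKS} shows that an SQ algorithm achieving total variation error $c\Delta/r$ needs tolerance $d^{-\poly(1/\Delta)\log r}$ or $2^{d^{\Omega(1)}}$ queries. So, for SQ algorithms, the hypothesis on $w$ in Corollary~\ref{cor:pred}(i) cannot be dropped.

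\textbf{Dependence on the dimension:} For a fixed number of directions, the generative exponent and leap~\cite{DPLB,DLB} govern the sample complexity of finding their span. The rate $d^{3/2}$ appears there for exponent three, with SQ and low-degree lower bounds already for one direction. Particular activations admit smaller exponents. Theorem~\ref{thm:main} attains $d^{3/2}$ for the individual directions, with polynomial dependence on $r$ and $t$.

\textbf{Implicit moment methods:} Nested projections of tensor powers are due to Liu and Li~\cite{LL} and were developed by Diakonikolas and Kane~\cite{DK25}. Recent work gives polynomial algorithms for positive ReLU networks~\cite{DDWZ,Zhe}, for networks with a fixed number of negative output weights~\cite{Neg}, and for mixed linear regression with a common noise level~\cite{CQW}. The last of these also handles moments of polynomial order, through a different tensor train representation. These results need no random weights, but they rely on positivity of all, or all but boundedly many, coefficients. We allow any pattern of signs.

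\textbf{Smoothed analysis:} Bhaskara et al.~\cite{BCMV} decompose overcomplete tensors after perturbing the component vectors, which makes low tensor powers independent. We perturb only $r$ scalars. Every linear and algebraic dependence among the weight vectors is preserved.

\section{Conclusion}

For typical mixing probabilities, moments of order $t$ can be used at a cost polynomial in $t$. This replaces linear independence by pairwise separation in polynomial-time learning of mixtures of classifiers. It remains to find the best exponents of $r$ and $1/s_t$, to treat inputs with no Gaussian part, and to allow the hidden variable to depend on the input.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

The products of coordinates $x_{l_1}(i_1)\cdots x_{l_m}(i_m)$, over all $m$, all $l_1<\dots<l_m$ and all $i_1,\dots,i_m$, are orthonormal. This gives the equality in~\eqref{eq:var}. The inequality follows from $\E[y^2\mid x,z_1,\dots,z_L]\le1$.

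Put $\zeta_l=\ip{v,x_l}$ and $\zeta=\ip{v,x}=L^{-1/2}\sum_l\zeta_l$. For distinct indices and all $\beta\in\mathbb C$,
\[
\E[\zeta_{l_1}\cdots\zeta_{l_m}e^{\beta\zeta-\beta^2/2}]=(\beta/\sqrt L)^m,\qquad
\E[\sqrt{m!}\,H_m(\zeta)e^{\beta\zeta-\beta^2/2}]=\beta^m .
\]
Hence $\E[\zeta_{l_1}\cdots\zeta_{l_m}\mid\zeta]=L^{-m/2}\sqrt{m!}\,H_m(\zeta)$. The law of $(\zeta_l)$ given $x$ depends only on $\zeta$. Summing over index sets gives the second identity in~\eqref{eq:mean}. The vectors $x_l-\zeta_lv$ are centered, mutually independent, and independent of $(\zeta_l)$. So $\E[G(\zeta)\St_m]$ is a multiple of $v^{\otimes m}$, and the second identity determines the multiple.

For a train, let $Y_{k,l}=\sum_{l_1<\dots<l_k\le l}A_1(x_{l_1})\cdots A_k(x_{l_k})$. Then $Y_{0,l}=1$, $Y_{k,0}=0$ for $k\ge1$, and $Y_{k,l}=Y_{k,l-1}+Y_{k-1,l-1}A_k(x_l)$. This is the usual recursion for iterated sums; see~\cite{KO}. It computes $\ip{A,\St_m}=\binom Lm^{-1/2}Y_{m,L}$ in the stated time.\qed

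\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

(a) Fix $i$, and write $\phi_j=v_j^{\otimes i}$ and $\bar a_j=a_{j,2i}/\|a_{j,2i}\|$. We first use Bang's argument~\cite{Bang}. Choose signs $\varepsilon_j$ maximizing the norm of $A=\sum_j\varepsilon_j\bar a_j$. Flipping one sign shows $\varepsilon_j\ip{\bar a_j,A}\ge1$. Since $\|A\|\le r$, the unit vector $\alpha=A/\|A\|$ satisfies
\[
|\beta_j|\ge\rho/(2r),\qquad\text{where }\beta_j:=\ip{\alpha,a_{j,2i}} .
\]
It does not depend on $w$. Consider the symmetric matrix $\Gamma=\sum_j\omega_j\beta_j\phi_j\phi_j^\top$. Contracting the last factor of $M_i^\top p$ with $\alpha$ gives $\Gamma p/\Omega$, so $\|\Gamma p\|\le\Omega\|M_i^\top p\|$.

Next comes spectral averaging~\cite{Weg,SW}. Put $\tau=\eta r/\delta$. Fix $j$ and condition on $\omega_k$ for $k\ne j$. Then $\Gamma=\Gamma_0+\mu\phi_j\phi_j^\top$, where $\mu=\omega_j\beta_j$ has density at most $2r\kappa/\rho$. Let $G(\mu)=\phi_j^\top(\Gamma-\ii\tau)^{-1}\phi_j$. We have
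\[
\operatorname{Im}G(\mu)=\tau\,\phi_j^\top(\Gamma^2+\tau^2)^{-1}\phi_j>0,\qquad G(\mu)=\frac1{\mu+1/G(0)},
\]
by the spectral theorem and the Sherman--Morrison formula. Write $1/G(0)=q_1-\ii q_2$ with $q_2>0$. Then $\operatorname{Im}G(\mu)=q_2/((\mu+q_1)^2+q_2^2)$, whose integral over $\R$ is $\pi$. Therefore
\[
\E\big[\tau\,\phi_j^\top(\Gamma^2+\tau^2)^{-1}\phi_j\big]\le2\pi r\kappa/\rho .
\]
By Markov's inequality and a union bound, with probability $1-\delta$ the quantity in brackets is at most $K_0=2\pi r^2t\kappa/(\rho\delta)$ for all $rt$ pairs $(i,j)$. Also $\Omega\le r/\delta$ with probability $1-\delta$. On these events, Cauchy--Schwarz gives, simultaneously for all unit $p$,
\[
\ip{p,\phi_j}^2\le\phi_j^\top(\Gamma^2+\tau^2)^{-1}\phi_j\cdot(\tau^2+\|\Gamma p\|^2)
\le\frac{K_0r}{\delta}\Big(\eta+\frac{\|M_i^\top p\|^2}{\eta}\Big).
\]
Finally, $\min_j|\omega_j|\ge\delta/(2r\kappa)$ with probability $1-\delta$, which gives the bound on $w_{\min}$.

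(b) There is $q_j$ with $\ip{q_j,v_k}=\mathbf 1\{j=k\}$ and $\|q_j\|\le1/s$. Contracting the first factor of $M_1^\top p$ with $q_j$ gives $|w_j|\,|\ip{p,v_j}|\,\|a_{j,2}\|\le\|M_1^\top p\|/s$. Now use $\ip{p,v_j}^2\le|\ip{p,v_j}|$ and $2\|M_1^\top p\|\le\eta+\|M_1^\top p\|^2/\eta$.

(c) We have $\kappa^{-1}\sum_j\ip{p,v_j^{\otimes i}}^2\le\ip{M_i^\top p,p\otimes\alpha_i}\le\|M_i^\top p\|$, and we conclude as in (b). The bound on $w_{\min}$ follows from $\|a_{j,2i}\|\le1$.\qed

\subsection{Proof of Lemma~\ref{lem:square}}\label{app:square}

The spaces $V_k\otimes(\R^d)^{\otimes(l-k)}$ decrease with $k$. Telescoping gives a sum of mutually orthogonal projectors,
\begin{equation}\label{eq:tele}
I-P_l=\sum_{k=1}^lN_k\otimes I,\qquad\text{so}\qquad\|(I-P_l)v^{\otimes l}\|^2=\sum_{k=1}^l\|N_kv^{\otimes k}\|^2 .
\end{equation}
Thus the $i$ terms of $W_i$ are mutually orthogonal projectors, each of rank at most $r^2d$. Moreover $I-W_i=\sum_{k=1}^{i-1}N_k\otimes(I-P_{i-k})$. Consequently
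\[
\|(I-W_i)v^{\otimes i}\|^2=\sum_{k=1}^{i-1}\|N_kv^{\otimes k}\|^2\,\|(I-P_{i-k})v^{\otimes(i-k)}\|^2
\le\xi\,\|(I-P_{i-1})v^{\otimes(i-1)}\|^2\le\xi^2 .\qed
\]

\subsection{Proof of Lemma~\ref{lem:range}}\label{app:range}

We multiply two independent estimates, a standard way to remove the bias of an empirical Gram matrix. Put $\ell=\log(6d_2/\delta)$. The \emph{truncated mean} $\hat M$ of $n$ copies is the average of $Z\,\mathbf 1\{\|Z\|_F\le T\}$, where $T^2=n\sqrt{d_1d_2}/\ell$. Since $\E\|Z\|_F^2\le d_1d_2$, the Cauchy--Schwarz and Markov inequalities bound its bias in operator norm by $\sqrt{d_1d_2}/T$.

For a fixed projector $P$ of rank at most $k$, we have $\|\E ZPZ^\top\|\le k$ and $\|\E PZ^\top ZP\|\le d_1$. Truncation and centering preserve these bounds. The matrix Bernstein inequality~\cite[Theorem 1.6]{Tro} bounds $\|(\hat M-\E\hat M)P\|$ by $O(\sqrt{\ell\max\{k,d_1\}/n}+T\ell/n)$ with probability $1-\delta/3$. Adding the bias gives
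\begin{equation}\label{eq:bern}
\|(\hat M-M)P\|\le C_0\sqrt{\ell\max\{k,\sqrt{d_1d_2}\}/n}
\end{equation}
for an absolute constant $C_0$. Let $\eta_0^2=C_0^2\ell\sqrt{d_1d_2}/n$, let $E=\hat M-M$, and let $P$ project onto the row space of $M$. Applying~\eqref{eq:bern} to $P$ and to $I$ gives $\|EP\|\le\eta_0$ and $\|E\|\le C_0\sqrt{\ell d_2/n}$.

Let $\Pi$ project onto the row space of $\hat M$. In a basis of that space, $Z\Pi$ has size at most $d_1\times d_1$. Form its truncated mean $M\Pi+E'$ from $n$ fresh copies, with $d_2$ replaced by $d_1$ in $T$. By~\eqref{eq:bern}, $\|E'\|\le C_0\sqrt{\ell d_1/n}$. So, with total probability $1-\delta$, we also have $\|E'\|\le\eta_0$ and $\|E'\|\|E\|\le\eta_0^2$.

If $Z$ has at most $r$ rows, the procedure returns the whole space. Otherwise it returns the span $V$ of the top $r$ left singular vectors of
\[
\hat G=(M\Pi+E')\hat M^\top=(M+E')(M+E)^\top=G_0+E'(I-P)E^\top,
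\]
where $G_0=(M+E')P(M+E)^\top$ has rank at most $r$. The $(r+1)$-st singular value of $\hat G$ is thus at most $\eta_0^2$. For unit $p\perp V$,
\[
2\eta_0^2\ge p^\top G_0p=\ip{M^\top p+PE'^\top p,\ M^\top p+PE^\top p}\ge\|M^\top p\|^2-2\eta_0\|M^\top p\|-\eta_0^2 .
\]
Hence $\|M^\top p\|\le3\eta_0$. Choose $n$ so that $3\eta_0\le\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

It suffices to obtain failure probability $O(\delta)$ and then rescale $\delta$. By Lemma~\ref{lem:reg}, we may fix $w$ such that the model is $(K,\eta)$-regular, with $K$ and $1/w_{\min}$ polynomial in $rt\kappa/(s\rho\delta)$. These bounds do not involve $\eta$. So for large $C$ we have
\begin{equation}\label{eq:eta}
\eta\le1/(128t^2K^3).
\end{equation}

\paragraph{Complexity.} By~\eqref{eq:var}, \eqref{eq:M} and Lemma~\ref{lem:square}, each call to \textsc{Range} satisfies the hypotheses of Lemma~\ref{lem:range}, conditionally on the earlier calls, with $d_1=2tr^2d$ and $d_2=2t^3r^4d^2$. Allow each call failure probability $\delta/(t+1)$. This gives the stated $n$, and we assume from now on that all calls succeed.

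Store an orthonormal basis of $V_k$ by its coordinates in $V_{k-1}\otimes\R^d$. These coordinates express every element of $V_k\otimes\R^d$ as a train of width $r$. Tensor products of such trains again have width $r$. By~\eqref{eq:W}, every projector in the algorithm therefore has an explicit orthonormal basis of trains, each lying in a single block in the case of $R_i$. Every entry of a compressed matrix is $y\ip{A,\St_m}$ for a train $A$ of width $r$, and Lemma~\ref{lem:moment} computes it in polynomial time.

\paragraph{Induction on the order.} Put $\xi=4tK\eta$. We claim
\begin{equation}\label{eq:ind}
\|N_iv_j^{\otimes i}\|^2\le4K\eta\qquad\text{for all }i\in[t],\ j\in[r].
\end{equation}
Assume this for all orders below $i$. By~\eqref{eq:tele}, $\|(I-P_k)v_j^{\otimes k}\|^2\le\xi$ for $k<i$. Lemma~\ref{lem:square} gives $\|(I-W_k)v_j^{\otimes k}\|\le\xi$ for $k\le i$. Applying this to both factors of $R_i$ yields
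\begin{equation}\label{eq:right}
\|(I-R_i)(v_j^{\otimes i}\otimes a_{j,m})\|\le2\xi,\qquad m\in\{2i,2i+1\}.
\end{equation}
If $N_i=0$ there is nothing to prove. Otherwise let $p$ be a unit vector in the range of $N_i$, and let $c=\max_j|\ip{p,v_j^{\otimes i}}|$. Lemma~\ref{lem:range} gives $\|R_iM_i^\top p\|\le\eta$. Equations~\eqref{eq:M} and~\eqref{eq:right}, with $\sum_j|w_j|\le1$, give $\|(I-R_i)M_i^\top p\|\le2\xi c$. Regularity holds for all unit tensors, so it applies to the data-dependent $p$:
\[
c^2\le K\Big(\eta+\frac{\eta^2+4\xi^2c^2}{\eta}\Big)=2K\eta+64t^2K^3\eta\,c^2\le2K\eta+\frac{c^2}2 .
\]
Thus $c^2\le4K\eta$. Maximizing over $p$ proves~\eqref{eq:ind}.

\paragraph{The last subspace.} By~\eqref{eq:ind}, \eqref{eq:tele} and Lemma~\ref{lem:square}, $\|(I-W_{t+1})v_j^{\otimes(t+1)}\|\le\xi$. Let $p$ be a unit vector in the range of $W_{t+1}$ with $p\perp V_*$. Lemma~\ref{lem:range} and~\eqref{eq:right} give $\|M_*^\top p\|\le\eta+2\xi\le3\xi$. Choose $q_j$ with $\ip{q_j,v_k^{\otimes t}}=\mathbf 1\{j=k\}$ and $\|q_j\|\le1/s$. Contracting $M_*^\top p$ with $q_j$ gives
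\[
|w_j|\,\|a_{j,2t+1}\|\,|\ip{p,v_j^{\otimes(t+1)}}|\le3\xi/s .
\]
Hence every $v_j^{\otimes(t+1)}$ lies within
\[
\xi_*:=\frac{7\xi}{w_{\min}\rho s}=\frac{28tK\eta}{w_{\min}\rho s}
\]
of $V_*$. By Lemma~\ref{lem:decomp} below, the output error is at most $\xi_*\poly(r,t,1/s,1/\delta)$. This is at most $\epsilon$ for large $C$.\qed

\subsection{Proofs of Theorem~\ref{thm:pred} and Corollary~\ref{cor:pred}}\label{app:pred}

Run the loop of Algorithm~\ref{alg:main} with $\eta$ satisfying~\eqref{eq:eta}. Neither Lemma~\ref{lem:reg}(a) nor the proof of~\eqref{eq:ind} uses $s_t$. Hence $T_m:=\E[y\St_m]=\lambda_m\sum_jw_jc_{j,m}v_j^{\otimes m}$ satisfies $\|(I-P_m)T_m\|^2\le\xi$ for $m\le t$. Let $\hat T_m$ be the average of $yP_m\St_m$ over $n'$ fresh samples. By~\eqref{eq:var}, $\E\|\hat T_m-T_m\|^2\le\xi+r/n'$.

Define $\Psi(x,z)=\sum_{m=0}^t\lambda_m^{-2}\ip{\hat T_m,\St_m}$, where $z=(z_1,\dots,z_L)$. If $\hat T_m$ is replaced by $T_m$, then by~\eqref{eq:mean} the conditional mean of $\Psi$ given $x$ becomes
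\[
f_t(x)=\sum_jw_j\sum_{m\le t}c_{j,m}H_m(\ip{v_j,x}).
\]
Jensen's inequality and~\eqref{eq:var} give $\|\E_z\Psi-f_t\|_{L^2}^2\le4\sum_m\|\hat T_m-T_m\|^2$. Let $\hat f$ be the average of $\Psi(\cdot,z)$ over $J$ independent stored draws of $z$. Its expected squared distance to $\E_z\Psi$ is at most $4\sum_m\|\hat T_m\|^2/J$. Since $\|T_m\|\le1$, we obtain
\[
\E\|\hat f-f_t\|_{L^2}^2=O\big(t(\xi+r/n'+1/J)\big).
\]
Polynomial choices of $1/\eta,n',J$ make this at most $\delta\epsilon^2$. Markov's inequality and $\|f-f_t\|_{L^2}\le\max_j(\sum_{m>t}c_{j,m}^2)^{1/2}$ prove the theorem, after rescaling $\delta$.

For part (i) of the corollary, use the tail bounds in Appendix~\ref{app:act}. Take $t=O(\epsilon^{-4})$ for linear classifiers and $t=O_B(\log^2(2/\epsilon))$ for logistic mixtures. By~\eqref{eq:rhobounds}, $1/\rho_t$ is polynomial in $1/\epsilon$ in both cases. Clip $\hat f$ to $[-1,1]$ and use it as the conditional mean of a binary label. The total variation error is at most $\|\hat f-f\|_{L^2}/2$.

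In part (ii) the response is unbounded, but the condition $\E[y^2\mid x]\le1$ was used only in~\eqref{eq:var}. Put $m=3t+1$. For a Gaussian polynomial $Y$ of degree at most $m$, hypercontractivity states that $\|Y\|_{L^q}\le(q-1)^{m/2}\|Y\|_{L^2}$ for $q\ge2$. With $q=2+2/m$, H\"older's inequality gives $\|yY\|_{L^2}\le e\|y\|_{L^{2m+2}}\|Y\|_{L^2}$. So~\eqref{eq:var} holds after dividing $y$ by $rA$, where $A=e(B+\sqrt{2m+2})$. The rescaled model has $\kappa$-smooth weights $w=\omega/r$ and activations $g_j(z)=\max\{0,z+b_j\}/A$. By Appendix~\ref{app:act}, $1/\rho_t=O_B(t^2)$, and the truncation error on the original scale is at most $r/\sqrt t$. Take $t=\lceil4r^2/\epsilon^2\rceil$, and apply the theorem with accuracy $\epsilon/(2rA)$.\qed

\section{Tensor Decomposition Method}\label{app:decomp}

The last step is a form of Jennrich's simultaneous diagonalization; see~\cite{BCMV}. We include an analysis because we need an error bound that is linear in $\xi_*$ and independent of $d$.

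For a matrix $Y$ whose columns are tensors of order $t+1$, let $Y_\theta$ be the result of contracting the first mode of each column with $\theta\in\R^d$. Let the columns of $Q$ be an orthonormal basis of $V_*$. Draw independent $\theta,\theta'\sim\Nc(0,I_d)$, and compute the unit eigenvectors $q_1,\dots,q_r$ of $X=Q_\theta^+Q_{\theta'}$. Output as $\hat v_j$ the top left singular vector of $Qq_j$, flattened to a $d\times d^t$ matrix. The columns of $Q$ are sums of polynomially many trains. So $Q_\theta^\top Q_\theta$, $Q_\theta^\top Q_{\theta'}$ and the $d\times d$ Gram matrices of the flattenings are computable in polynomial time.

\begin{lemma}\label{lem:decomp}
There is $\Lambda_1=\poly(r,t,1/s,1/\delta)$ with the following property. If $\dim V_*\le r$ and every $v_j^{\otimes(t+1)}$ is within $\xi_*\le1/\Lambda_1$ of $V_*$, then with probability $1-O(\delta)$ the procedure recovers every $v_j$ up to sign with error at most $\Lambda_1\xi_*$.
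\end{lemma}

\begin{proof}
Write $\lesssim$ for inequality up to a factor $\poly(r,t,1/s,1/\delta)$. Let $\Phi_i=[v_1^{\otimes i}|\cdots|v_r^{\otimes i}]$. The Gram matrix of $\Phi_{t+1}$ is the entrywise product of that of $\Phi_t$ with a correlation matrix. So $s_{\min}(\Phi_{t+1})\ge s$ by the Schur product theorem. Write $\Phi_{t+1}=QA+E$, with $A=Q^\top\Phi_{t+1}$ and $\|E\|_F\le\sqrt r\,\xi_*<s$. Then $A$ is injective, and hence is an invertible $r\times r$ matrix.

For $j\ne k$, the corresponding $2\times2$ Gram matrix gives $s^2\le1-|\ip{v_j,v_k}|^t\le t(1-\ip{v_j,v_k}^2)$. Thus $v_j$ is at distance at least $s/\sqrt t$ from the line through $v_k$. Put $\mu_j=\ip{\theta',v_j}/\ip{\theta,v_j}$. With probability $1-O(\delta)$, for all $j\ne k$,
\[
\frac\delta r\le|\ip{\theta,v_j}|\le\frac r\delta,\quad|\ip{\theta',v_j}|\le\frac r\delta,\quad
\|E_\theta\|_F,\|E_{\theta'}\|_F\le\frac{\|E\|_F}{\sqrt\delta},\quad
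|\mu_j-\mu_k|\ge\gamma:=\frac{s\delta^2}{r^3\sqrt t}.
\]
The third bound uses $\E\|E_\theta\|_F^2=\|E\|_F^2$. For the last, given $\theta$ satisfying the first bound, $\mu_j-\mu_k$ is Gaussian with standard deviation at least $s\delta/(r\sqrt t)$.

Let $D=\Diag(\mu_j)$. The matrix $Y=Q_\theta A=\Phi_t\Diag(\ip{\theta,v_j})-E_\theta$ has least singular value at least $s\delta/(2r)$ when $\Lambda_1$ is large. Also $Q_{\theta'}A=YD+E_\theta D-E_{\theta'}$. Hence
\[
A^{-1}XA=D+F,\qquad F=Y^+(E_\theta D-E_{\theta'}),\qquad\|F\|\lesssim\xi_* .
\]
For large $\Lambda_1$ we have $\|F\|<\gamma/4$. By the Bauer--Fike theorem and continuity, $D+F$ has exactly one eigenvalue $\hat\mu_j$ within $\|F\|$ of each $\mu_j$. It is real, because nonreal eigenvalues occur in conjugate pairs. Its unit eigenvector $\hat e_j$ satisfies $\|(D-\hat\mu_j)\hat e_j\|\le\|F\|$. So $\hat e_j$ is within $O(\|F\|/\gamma)$ of the $j$-th coordinate vector, up to sign.

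Now $Qq_j$ is the normalization of $QA\hat e_j=(\Phi_{t+1}-E)\hat e_j$. Therefore $\|Qq_j\mp v_j^{\otimes(t+1)}\|\lesssim\xi_*$. The flattening of $v_j^{\otimes(t+1)}$ has rank one, singular value one and left singular vector $v_j$. Wedin's theorem completes the proof.
\end{proof}

\section{Hermite Coefficients of Common Activations}\label{app:act}

For $m\ge2$, the window in~\eqref{eq:rho} contains $m$ and $m+1$. We drop the index $j$.

\paragraph{Linear classifiers.} For $\sign(z+b)$ and $m\ge1$, integration by parts gives $c_m=2\varphi(b)H_{m-1}(-b)/\sqrt m$. From $H_m'=\sqrt m\,H_{m-1}$ and $H_m''=zH_m'-mH_m$ we obtain $(H_m^2+H_{m-1}^2)'=2zH_{m-1}^2$. So $H_m^2+H_{m-1}^2$ is smallest at zero. There it is at least $(2m)^{-1/2}$, because $H_0=1$ and $H_{2l}(0)^2=4^{-l}\binom{2l}l\ge1/(2\sqrt l)$ for $l\ge1$. Thus
\begin{equation}\label{eq:pair}
c_m^2+c_{m+1}^2\ge\varphi(b)^2m^{-3/2},\qquad m\ge1,
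\end{equation}
which proves the first part of~\eqref{eq:rhobounds}. The tail bound $\sum_{m>t}c_m^2=O(t^{-1/2})$, uniformly in $b$, is the Hermite concentration of half-spaces~\cite{KOS}.

\paragraph{ReLU.} For $m\ge1$, the $m$-th coefficient of $\max\{0,z+b\}$ is $m^{-1/2}$ times the $(m-1)$-st coefficient of $\mathbf 1\{z+b>0\}$. Hence $\sum_{m>t}c_m^2\le1/t$. By~\eqref{eq:pair}, $c_m^2+c_{m+1}^2=\Omega(\varphi(b)^2m^{-5/2})$ for $m\ge2$.

\paragraph{Logistic activation.} Let $G(z)=\tanh((\sigma z+b)/2)$, with $1/B\le\sigma\le B$ and $|b|\le B$. For large $m$, put $\beta=\sqrt{5m/4}$ and consider
\[
J=\E[G(\zeta)e^{\ii\beta\zeta}]=\sum_kc_k\,e^{-\beta^2/2}\frac{(\ii\beta)^k}{\sqrt{k!}} .
\]
The squared moduli of the multipliers of $c_k$ form a Poisson law of mean $5m/4$. Its mass outside $[m,3m/2]$ is $e^{-\Omega(m)}$. By Cauchy--Schwarz,
\[
|J|\le\Big(\sum_{m\le k\le3m/2}c_k^2\Big)^{1/2}+e^{-\Omega(m)}.
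\]
Shift the contour in $J=\int G(z)e^{\ii\beta z}\varphi(z)\,dz$ to $\operatorname{Im}z=2\pi/\sigma$. On that line $|G|\le1$ by periodicity, so it contributes $O_B(e^{-2\pi\beta/\sigma})$. The shift crosses one pole of $G$, at $(\ii\pi-b)/\sigma$, with residue $2/\sigma$. Its contribution has modulus $\Theta_B(e^{-\pi\beta/\sigma})$. So the window sum is at least $e^{-O_B(\sqrt m)}$ for $m\ge m_0(B)$.

For the remaining $m$, by compactness it suffices to show that $c_m$ and $c_{m+1}$ never both vanish. Let $g=\tanh(\cdot/2)$ and $\psi(b)=\E g(\sigma\zeta+b)$, so that $c_m=\sigma^m\psi^{(m)}(b)/\sqrt{m!}$. The derivative $g^{(m)}$ is a polynomial of degree $m+1$ in $g$ with roots at $\pm1$. It therefore has at most $m-1$ sign changes. The number of real zeros of a Gaussian convolution, counted with multiplicity, is at most the number of sign changes of the convolved function~\cite{Kar}. Hence $\psi^{(m)}$ has at most $m-1$ real zeros with multiplicity. All derivatives of $\psi$ vanish at $\pm\infty$, so Rolle's theorem gives at least $m-1$ distinct zeros. The zeros are thus simple, which proves the second part of~\eqref{eq:rhobounds}.

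Finally, $G$ is bounded and analytic in a strip. Cauchy's estimate gives $|G^{(k)}|\le k!\,A^k$ on $\R$, for some $A=A(B)\ge1$. Since $\sum_mm(m-1)\cdots(m-k+1)c_m^2=\E G^{(k)}(\zeta)^2$, we get $\sum_{m>t}c_m^2\le(2A^2k^2/t)^k$ for $1\le k\le t/2$. Taking $k=\lfloor\sqrt t/(2A)\rfloor$ yields the tail bound $\sum_{m>t}c_m^2\le2e^{-\Omega_B(\sqrt t)}$.

\end{document}
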